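# How Rare Can Oscillations Be? Sharp Bounds for Deterministic Self-Independent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaggard, Schapira and Wright proved that self-independent, bounded-recall dynamics with two stable states fail to converge under some fair schedule. We ask how few such schedules there can be. We consider deterministic, stationary, self-independent systems with $n$ nodes, finite action spaces and at least two stable states.

If such a system is historyless, then from some initial state its oscillating schedules (with no empty steps) have at least $(n-1)^T$ prefixes of each length $T$. If every node is activated independently with probability $p=1-q$, then from some initial state the outcome is still undecided after $T$ steps with probability at least $\lambda_n^T$, where $\lambda_n=q^n+(n-1)p^2q^{n-2}$. One system attains both bounds exactly.

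Over all bounded recall lengths, the best possible base of the exponential is $\min\{\lambda_n,q^{n-1}\}$, so recall helps exactly when $p>1/n$. If each node is observed by at most $\Delta$ others, there are bounds that do not depend on $n$. The best possible base is then $q^\Delta$ for bounded recall, provided $p\ge 2/(\Delta+2)$, and $\lambda_{\Delta+1}$ for historyless systems, provided $\Delta$ is large in terms of $p$.

## 1 Introduction

Routers that choose paths, gates in a circuit with feedback, and players who best-reply to one another follow rules of the same kind. Each participant looks at what the others did recently and ignores what it did itself. Jaggard, Schapira and Wright [JSW11] showed that such rules cannot reliably choose between two equilibria. Whenever two stable states exist, some fair order of activations keeps the system moving forever.

This theorem supplies one bad schedule, and so does its strengthening by Dolev, Erdmann, Lutz, Schapira and Zair [DEL+16]. A designer who needs two stable states could still hope to make bad schedules extremely rare. With large action spaces and long recall, perhaps the adversary could be left with essentially no choices, and the slightest noise in the timing would settle the outcome.

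We determine how far this hope can be realized. The results below concern deterministic, stationary, self-independent systems with finite action spaces and at least two stable states. In a *$p$-random schedule*, each node is activated independently at each step with probability $p\in(0,1)$. We write
$$q=1-p,\qquad \theta=p/q,\qquad \lambda_m=q^m+(m-1)p^2q^{m-2}.$$

**The number of oscillations (Section 4).** Every historyless system on $n$ nodes has an initial state from which at least $(n-1)^T$ sequences of $T$ nonempty activation sets extend to oscillations. Under a $p$-random schedule, some initial state remains undecided for $T$ steps with probability at least $\lambda_n^T$. Both bounds hold with equality, for every $T$, when each node plays the OR of the others' actions. Thus no historyless design, with any finite number of actions, beats this two-action rule.

**The value of recall (Section 5).** With bounded recall, the best possible base becomes $\min\{\lambda_n,q^{n-1}\}$. For $p\le 1/n$, recall gains nothing. For $p>1/n$, long enough recall beats every historyless system.

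**Sparse networks (Section 6).** If each node is observed by at most $\Delta$ others, the base is at least $q^{2\Delta}$, however large the network is. The best possible base is $q^\Delta$ for bounded recall when $p\ge2/(\Delta+2)$. It is $\lambda_{\Delta+1}$ for historyless systems when $\Delta$ is large in terms of $p$. In these ranges, no network decides at a better rate than a single clique on $\Delta+1$ nodes.

Section 7 applies these bounds to games, circuits and networks, and Section 8 lists the cases that remain open. All the lower bounds come from one theorem (Appendix A), which turns a flow in the hypercube of activation sets into a large family of fair oscillations. Appendix B constructs the flows.

## 2 Related Work

**Non-convergence of simple dynamics.** The qualitative theorem is [JSW11, Theorem 4.1]; see also the journal version [JLSW17]. It covers non-stationary rules as well. The closest strengthening that we know is [DEL+16, Theorem 3.1]: in the historyless case, the bad schedule can be chosen to activate every node in every $n-1$ consecutive steps. These results do not bound the number of bad schedules.

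We borrow three ingredients from this work:

- The OR system is [JSW11, Example 6.1], where it illustrates bounded fairness.
- Activating two nodes to move a discrepancy from one to the other is the idea of [DEL+16, Lemma 3.3].
- Clearing the nodes' recall by empty steps is the idea of [JLSW17, Lemma 1].

**Random schedules.** Section 6 of [JSW11] asks whether randomness helps, and gives a system in which it does not. We study the systems in which it helps most. Random scheduling has also been used to escape the impossibility of consensus [FLP85], for example in [BT85, Asp02].

**Quantitative impossibility.** Attiya and Censor-Hillel [AC10] use chains of indistinguishable executions to prove an exponentially small lower bound on the probability that randomized consensus has not terminated. Their randomness lies in the protocol, whereas ours lies in the schedule. Preserving connectivity from one step to the next is a standard method [HS99, MR02], and our argument adds capacities to it. The unavoidability of metastability in continuous devices [Mar81] is an analogous phenomenon.

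**Tools.** We use max-flow min-cut with vertex capacities [FF62], congestion estimates in the style of canonical paths [Sin92], Perron–Frobenius theory and the Parry measure [LM95], and the mass distribution principle [Fal90].

## 3 The Model

**Systems.** There are $n\ge2$ nodes. Node $i$ has a finite action space $A_i$. A *state* is an element of $A=\prod_iA_i$. In a system with *$k$-recall*, a *configuration* $x\in A^k$ lists the last $k$ states, and node $i$ has a reaction function $f_i:A^k\to A_i$. Reactions are therefore deterministic and stationary. We call such systems *finite*. A system with $k=1$ is *historyless*.

When a set $S\subseteq[n]$ is activated at $x$, each $i\in S$ plays $f_i(x)$ and the other nodes repeat their latest actions. The new state is appended and the oldest is dropped. We write $xS$ for the result, and extend this notation to *words*, which are finite sequences of sets.

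**Observers.** Write $x\sim_u x'$ if $x$ and $x'$ agree on all actions of all nodes other than $u$. Node $i$ *observes* $u$ if $f_i(x)\ne f_i(x')$ for some $x\sim_ux'$. Let $O(u)$ be the set of observers of $u$. The system is *self-independent* if $u\notin O(u)$ for every $u$. Its *fan-out* is $\max_u|O(u)|$.

**Stability and oscillation.** For a state $a$, let $\bar a=(a,\dots,a)\in A^k$. We call $a$ and $\bar a$ *stable* if $f_i(\bar a)=a_i$ for all $i$. A system is *multistable* if it has at least two stable states.

A *schedule* is an infinite sequence of subsets of $[n]$. As in [JLSW17], the empty set is permitted unless we say otherwise. A schedule is *fair* if it activates every node infinitely often. It *oscillates from $x$* if it is fair and the resulting states are not eventually constant. A fair schedule oscillates if and only if it never reaches a stable configuration.

**Measuring oscillations.** A word is *live at $x$* if it is a prefix of a schedule that oscillates from $x$. We use two measures.

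1. $\Omega(x)$ is the set of schedules with no empty step that oscillate from $x$, and $N_T(x)$ is the number of their prefixes of length $T$. For Hausdorff dimension, two schedules whose longest common prefix has length $T$ are at distance $2^{-T}$.
2. $P_T(x)$ is the probability that the first $T$ steps of a $p$-random schedule form a word that is live at $x$.

The *rate* of a system is $\limsup_T\max_xP_T(x)^{1/T}$. A base is *best possible* for a class of systems if it is the infimum of their rates.

A word is *decided* at $x$ if all its fair continuations converge to the same state. Every live word is undecided, and the upper bounds in our examples count all undecided words. Our bounds on $P_T$ can therefore also be read as bounds on the probability that the outcome is still undecided.

## 4 Counting Oscillations

**Theorem 4.1.** *Consider a finite, self-independent, multistable, historyless system on $n$ nodes.*

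1. *There is a state $x$ such that $N_T(x)\ge(n-1)^T$ for all $T$, and $\Omega(x)$ has Hausdorff dimension at least $\log_2(n-1)$.*
2. *For each $p\in(0,1)$ there is a state $x$ such that $P_T(x)\ge\lambda_n^T$ for all $T$.*

*For every $n\ge2$, one system with two actions per node attains all these bounds.*

The lower bounds are proved in Appendix B.1. The extremal system is the following.

**Example 4.2 (the OR system is optimal).** The actions are $0$ and $1$. Each node plays $1$ if and only if some other node is playing $1$. The stable states are $0^n$ and $1^n$.

Two nodes that play $1$ at the same time do so forever, and then every fair continuation converges to $1^n$. Along an undecided word, therefore, every state has exactly one $1$. If node $u$ holds it, the only sets that preserve this property are $\emptyset$ and the $n-1$ pairs $\{u,v\}$ with $v\neq u$. Hence, for every $x$,
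$$N_T(x)\le(n-1)^T\qquad\text{and}\qquad P_T(x)\le\lambda_n^T.$$
The first inequality also bounds the dimension of $\Omega(x)$ by $\log_2(n-1)$.

## 5 Does Recall Help?

**Theorem 5.1.** *Let $p\in(0,1)$. Every finite, self-independent, multistable system on $n$ nodes, with any recall $k$, has a configuration $x$ such that for all $T$,*
$$P_T(x)\ge\min\{\lambda_n,\;q^{n-1}\}^T.$$
*This base is best possible when $k$ ranges over all positive integers.*

The lower bound is proved in Appendix B.2. We have
$$\lambda_n-q^{n-1}=pq^{n-2}(np-1).$$
For $p\le1/n$ the minimum is thus $\lambda_n$, and Example 4.2 attains it. For $p>1/n$ the minimum is $q^{n-1}$, and the next example approaches it.

**Example 5.2 (long recall approaches $q^{n-1}$).** Each node plays $1$ if and only if some other node has a $1$ in one of the last $k$ states. The stable states are again $0^n$ and $1^n$. Along an undecided word, no new state has two $1$s and no configuration is all zero.

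After step $t\ge k$, call the node with the most recent $1$ the *holder*. Any other node that is activated in the next step plays $1$. So if the holder is $h$, the next step is of one of two kinds.

- It is a subset of $\{h\}$, and the holder stays the same. These sets have total probability $q^{n-1}$.
- It is a *handover* $\{v\}$ or $\{h,v\}$ with $v\ne h$, and $v$ becomes the holder. These sets have total probability $(n-1)\theta q^{n-1}$.

Suppose that three consecutive handovers occur at steps $s<s'<s''$, and that the first two go to $v$ and $w$. Node $w$ has action $1$ after step $s'$ and action $0$ after step $s''$. It therefore chose $0$ at some step $t\in(s',s'']$. Since $v\neq w$ played $1$ at step $s$, this requires $t>s+k$.

It follows that, after the first $k$ steps, each block of $k$ steps contains at most two handovers. Given the past, the word stays undecided through such a block with probability at most
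$$q^{(n-1)k}\sum_{i\le2}\binom ki\big((n-1)\theta\big)^i\le q^{(n-1)k}(1+kn\theta)^2.$$
The rate is thus at most $q^{n-1}(1+kn\theta)^{2/k}$, which tends to $q^{n-1}$ as $k\to\infty$.

## 6 Sparse Networks

For fixed $p$, the bases above tend to zero as $n$ grows. The next theorem shows that adding nodes cannot achieve this unless the fan-out grows too. It places no limit on how many nodes a node may observe.

**Theorem 6.1.** *Let $p\in(0,1)$ and $1\le\Delta\le n-1$. Consider a finite, self-independent, multistable system on $n$ nodes with fan-out at most $\Delta$. In each of the following cases, some configuration $x$ has $P_T(x)\ge\lambda^T$ for all $T$.*

1. *The recall is arbitrary and $\lambda=q^{2\Delta}$.*
2. *The recall is arbitrary, $p\ge2/(\Delta+2)$, and $\lambda=q^\Delta$.*
3. *The system is historyless, $\Delta\ge\Delta_0(p)$, and $\lambda=\lambda_{\Delta+1}$. Here $\Delta_0(p)$ depends only on $p$.*

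*For every such $n$, the base in case 2 is best possible over all recall lengths, and the bound in case 3 is attained.*

The lower bounds are proved in Appendices B.3 and B.4. For tightness, run Example 5.2 or Example 4.2 on $\Delta+1$ nodes, and give each remaining node a single action.

The restriction on $p$ in case 2 is necessary up to a factor of two. If $p<1/(\Delta+1)$, the OR system on $\Delta+1$ nodes has rate $\lambda_{\Delta+1}<q^\Delta$.

## 7 Games, Circuits, and Networks

We use the models of [JSW11, Section 5].

**Games.** When best responses are unique, best-response dynamics are historyless and self-independent. The OR system arises from the game that pays each player $1$ for matching the OR of the others and $0$ otherwise.

**Corollary 7.1.** *Consider a finite $n$-player game with unique best responses and at least two pure Nash equilibria. If players revise independently with probability $p$, then from some initial profile, best-response dynamics are undecided after $T$ steps with probability at least $\lambda_n^T$. Some two-action game attains this bound.*

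**Circuits.** Case 2 of Theorem 6.1 applies with $\Delta=2$ and $p=1/2$.

**Corollary 7.2.** *Consider a circuit with fixed inputs, at least three gates and at least two stable assignments. Suppose that each gate feeds at most two gates, and none feeds itself. If gates fire independently with probability $1/2$, then from some assignment the circuit is undecided after $T$ steps with probability at least $4^{-T}$, whatever its size.*

**Networks.** In the models of technology diffusion and BGP routing in [JSW11], a node is observed only by its neighbors. Suppose that the maximum degree is $\Delta\ge2$, there are two stable outcomes, and $p=1/2$. The same case then gives the bound $2^{-\Delta T}$.

## 8 Future Research

Two ranges of parameters remain open. Theorem 5.1 optimizes over all recall lengths at once.

**Problem 8.1.** Determine the best possible base for a fixed recall $k\ge2$ when $p>1/n$.

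For sparse networks and small $p$, our bounds determine the exponent only to within a factor of two.

**Problem 8.2.** Determine the best possible base for fan-out $\Delta$ when $p<2/(\Delta+2)$. Does case 3 of Theorem 6.1 hold for all $\Delta$ and $p$?

## Appendix A. From Flows to Oscillations

Fix a finite self-independent system with distinct stable configurations $\bar a$ and $\bar b$. We give activation sets one of two weight functions $\mu$:

- *random weights*, $\mu(S)=p^{|S|}q^{n-|S|}$;
- *counting weights*, used only when $k=1$, with $\mu(\emptyset)=0$ and $\mu(S)=1$ otherwise.

The weight of a word is the product of the weights of its sets.

### A.1 Proof Sketch

One can pass from $\bar a$ to $\bar b$ by changing one node at a time, and every such chain contains an unstable configuration. We advance a whole chain by one time step, in many ways, without using any activation set more than its weight allows. Each advanced chain again contains an unstable configuration. This multiplies the weight of the unstable runs by a fixed factor at each step. Rare blocks of compulsory activations then make the runs fair, at no cost in the exponent.

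### A.2 Chains and Costs

Call $x$ and $x'$ *adjacent* if $x\sim_ux'$ for some $u$. Equal configurations are adjacent.

**Lemma A.1.**

1. *$xS\sim_v x(S\triangle\{v\})$ for all $x$, $S$ and $v$.*
2. *If $x\sim_ux'$ and $S\cap O(u)=\emptyset$, then $xS\sim_ux'S$.*
3. *If $k=1$, $x\sim_ux'$, $u\in S$ and $S\cap O(u)\subseteq\{v\}$, then $xS\sim_vx'S$.*
4. *Distinct stable configurations are not adjacent.*

*Proof.* Parts 1 and 2 follow from the definitions. In part 3, every activated node other than $v$ reacts identically at $x$ and $x'$; for $u$ this is self-independence. The inactive nodes are different from $u$, so they already agree. For part 4, suppose that $\bar c\sim_u\bar e$ are stable. Then $c_u=f_u(\bar c)=f_u(\bar e)=e_u$, so $c=e$. ∎

A *chain* is a finite sequence of configurations in which consecutive terms are adjacent. A *cost* is a nonnegative function $\varphi$ on configurations that vanishes on the stable ones. Define
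$$d(\varphi)=\min\Big\{\sum_{j=0}^m\varphi(x_j)\;:\;x_0,\dots,x_m\text{ is a chain from }\bar a\text{ to }\bar b\Big\}.$$
Let $\mathbf 1$ be the indicator of the unstable configurations. Then
$$d(\mathbf 1)\ge1\qquad\text{and}\qquad d(\varphi)\le(n-1)\max_x\varphi(x).\tag{1}$$
The first inequality follows from Lemma A.1(4). The second uses the chain that switches nodes $1,\dots,n$ from $a$ to $b$ in turn.

One time step acts on costs by
$$(M\varphi)(x)=\sum_S\mu(S)\,\varphi(xS).$$

### A.3 Routings

A set $S$ is *$u$-neutral* if $xS$ and $x'S$ are adjacent whenever $x\sim_ux'$. Parts 2 and 3 of Lemma A.1 supply neutral sets.

The *cube* is the graph on the subsets of $[n]$ in which two sets are joined if they differ in one element. A *flow* assigns nonnegative weights to simple paths in the cube, including one-vertex paths. It goes *from $\pi$ to $\pi'$* if the paths starting at each $S$ have total weight $\pi(S)$, and those ending at $S$ have total weight $\pi'(S)$. The *load* on $S$ is the total weight of the paths that contain $S$. The flow is *feasible* if every $S$ has load at most $\mu(S)$.

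**Definition A.2 (routing).** A *routing of value $\lambda$* consists of:

- for each node $u$, a measure $\pi_u\le\mu$ of total mass $\lambda$ on the $u$-neutral sets;
- for all nodes $u,w$, a feasible flow from $\pi_u$ to $\pi_w$.

When $\pi_u=\pi_w$, one-vertex paths give the required flow.

**Lemma A.3.** *If there is a routing of value $\lambda>0$, then $d(M\varphi)\ge\lambda\,d(\varphi)$ for every cost $\varphi$.*

*Proof.* Let $D(y)$ be the least sum of $\varphi$ over a chain from $\bar a$ to $y$, omitting the last term. Then $D(\bar a)=0$ and $D(\bar b)=d(\varphi)$. Also $D(y')\le D(y)+\varphi(y)$ whenever $y$ and $y'$ are adjacent.

Take any chain $\bar a=x_0,\dots,x_m=\bar b$, with $x_{j-1}\sim_{u_j}x_j$. For $1\le j\le m$, put
$$\alpha_j=\sum_S\pi_{u_j}(S)\,D(x_jS).$$
If $S$ is $u_1$-neutral, then $x_1S$ is adjacent to $\bar aS=\bar a$. Hence $\alpha_1=0$. Since $\bar bS=\bar b$, we have $\alpha_m=\lambda d(\varphi)$.

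Let $1\le j<m$, and let $\gamma$ be a path from $S$ to $S'$ used by the flow from $\pi_{u_j}$ to $\pi_{u_{j+1}}$. By Lemma A.1(1), the configurations $x_jR$ with $R\in\gamma$ form a chain. Its last term is adjacent to $x_{j+1}S'$, because $S'$ is $u_{j+1}$-neutral. Therefore
$$D(x_{j+1}S')\le D(x_jS)+\sum_{R\in\gamma}\varphi(x_jR).$$
Sum this inequality over the flow. Feasibility gives $\alpha_{j+1}\le\alpha_j+(M\varphi)(x_j)$. Summing over $j$ gives $\lambda d(\varphi)\le\sum_j(M\varphi)(x_j)$. ∎

### A.4 Compulsory Activations

The words counted so far might starve a node. We now show that any given node can be activated without decreasing $d$.

Let $E_S$ be the word consisting of $k-1$ empty steps, then $S$, then $k-1$ empty steps. With the convention $\{v,v\}=\{v\}$, define
$$(F_v\varphi)(x)=\sum_{u\in[n]}\varphi\big(xE_{\{u,v\}}\big).$$
Every word in this sum activates $v$.

**Lemma A.4.** *For every node $v$ and cost $\varphi$, we have $d(F_v\varphi)\ge d(\varphi)$.*

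*Proof.* The configuration $xE_S$ consists of $k$ copies of the state produced by the step $S$. So $xE_S$ and $xE_{S'}$ are adjacent when $S$ and $S'$ differ in one element.

Moreover, $x\sim_ux'$ implies $xE_{\{u,v\}}\sim_vx'E_{\{u,v\}}$. Indeed, empty steps preserve $\sim_u$, and $u$ then chooses the same action in both runs.

Take a chain as in the previous proof, and replace each interior term $x_j$ by
$$x_jE_{\{u_j,v\}},\qquad x_jE_{\{v\}},\qquad x_jE_{\{u_{j+1},v\}}.$$
If two consecutive sets in this list coincide, keep one copy. If the first and third coincide, keep only the first. The result is a chain from $\bar a$ to $\bar b$, and the terms that replace $x_j$ have total $\varphi$-cost at most $(F_v\varphi)(x_j)$. ∎

### A.5 Routings Force Many Oscillations

**Theorem A.5.** *Suppose that there is a routing of value $\lambda>0$. For random weights, some configuration $x$ has $P_T(x)\ge\lambda^T$ for all $T$. For counting weights, some $x$ has $N_T(x)\ge\lambda^T$ for all $T$, and $\Omega(x)$ has Hausdorff dimension at least $\log_2\lambda$.*

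*Proof.* Form a directed graph on the unstable configurations. It has an arc $x\to xS$, labeled $S$, whenever $\mu(S)>0$ and $xS$ is unstable. Call a strongly connected component $K$ *fair* if every node belongs to the label of some arc inside $K$.

Regard $M$ and the $F_v$ as nonnegative matrices indexed by the unstable configurations. A subscript $K$ denotes the diagonal block on $K$, and $\rho(\cdot)$ denotes spectral radius.

*Step 1: some fair component has $\rho(M_K)\ge\lambda$.* For an integer $L\ge1$, let $B=F_1\cdots F_nM^L$. By Lemmas A.3 and A.4 and by (1), every $r\ge1$ satisfies
$$(n-1)\,\|B^r\mathbf 1\|_\infty\ge d(B^r\mathbf 1)\ge\lambda^{Lr}.$$
Hence $\rho(B)\ge\lambda^L$.

Every word counted by $B$ has positive weight, so $B$ is block triangular with respect to the components. Every such word also activates all nodes, so $B_K=0$ unless $K$ is fair. Thus some fair $K$ has $\rho(B_K)\ge\lambda^L$.

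Put $\ell=n(2k-1)$, and let $c$ be the least positive value of $\mu$. The words counted by $B$ are distinct and have length $\ell+L$. The matrix $B$ weights each of them by its last $L$ sets only. A walk from $K$ to $K$ stays in $K$, so $B_K\le c^{-\ell}(M_K)^{\ell+L}$ entrywise. Consequently
$$\lambda^L\le c^{-\ell}\Big(\max_{K\text{ fair}}\rho(M_K)\Big)^{\ell+L}.$$
Taking $L$th roots and letting $L\to\infty$ gives a fair $K$ with $\rho:=\rho(M_K)\ge\lambda$.

*Step 2: counting words.* The matrix $M_K$ is irreducible. By the Perron–Frobenius theorem, it has a positive vector $\psi$ with $M_K\psi=\rho\psi$. Choose $x\in K$ to maximize $\psi$. The words of length $T$ that stay in $K$ from $x$ have total weight
$$\big((M_K)^T\mathbf 1\big)(x)\ge\frac{\big((M_K)^T\psi\big)(x)}{\psi(x)}=\rho^T.$$
Each such word of positive weight can be continued by touring all arcs of $K$ forever. The resulting schedule is fair, uses only sets of positive weight, and never reaches a stable configuration. This proves the bounds on $P_T$ and $N_T$.

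*Step 3: dimension.* For counting weights, run a Markov chain on $K$ from $x$, taking the arc labeled $S$ at $y$ with probability $\psi(yS)/(\rho\psi(y))$. This chain is finite and irreducible, so almost surely it uses every arc infinitely often. Its schedule therefore lies in $\Omega(x)$ almost surely.

The probabilities telescope, and each word of length $T$ has probability at most $\rho^{-T}$. The mass distribution principle says that a set has dimension at least $s$ if it carries a probability measure giving each prefix of length $T$ mass at most $2^{-sT}$. Apply it with $s=\log_2\rho$. ∎

## Appendix B. Constructing the Routings

By Theorem A.5, it remains to construct a routing of each claimed value. Write $\mu_i$ for the weight of a set of size $i$. Throughout, $u$ and $w$ are distinct nodes.

### B.1 Historyless Systems

*Proof of the lower bounds in Theorem 4.1.* By Lemma A.1, the empty set and the pairs containing $u$ are $u$-neutral. Let $\pi_u$ be the restriction of $\mu$ to these sets. Its mass is $\mu_0+(n-1)\mu_2$. This equals $n-1$ for counting weights and $\lambda_n$ for random weights.

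To route $\pi_u$ to $\pi_w$, leave the mass on $\emptyset$ and on $\{u,w\}$ in place. For each $v\notin\{u,w\}$, send mass $\mu_2$ along one of the paths
$$\{u,v\},\ \{v\},\ \{v,w\}\qquad\text{or}\qquad\{u,v\},\ \{u,v,w\},\ \{v,w\}.$$
When such a $v$ exists, $\mu_2^2=\mu_1\mu_3$. So one of the two middle sets has weight at least $\mu_2$, and we use that path. All the chosen paths are vertex-disjoint, and the flow is feasible. ∎

### B.2 Bounded Recall

*Proof of the lower bound in Theorem 5.1.* For every $k$, the sets $\emptyset$ and $\{u\}$ are $u$-neutral, by Lemma A.1(2). Put $\beta=\min\{\mu_1,(n-1)\mu_2\}$. Let $\pi_u$ give mass $\mu_0$ to $\emptyset$ and mass $\beta$ to $\{u\}$. Its total mass is $\min\{q^{n-1},\lambda_n\}$.

Leave the mass on $\emptyset$ in place. Split the remaining mass equally among the path $\{u\},\{u,w\},\{w\}$ and the $n-2$ paths
$$\{u\},\ \{u,v\},\ \{v\},\ \{v,w\},\ \{w\}\qquad(v\notin\{u,w\}).$$
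These paths share only their endpoints. Every singleton has load at most $\beta\le\mu_1$, and every pair has load at most $\beta/(n-1)\le\mu_2$. ∎

### B.3 Sparse Networks with Bounded Recall

From now on we use random weights. A *$p$-random subset* contains each element independently with probability $p$.

**Lemma B.1.** *List a $p$-random subset $R$ of an $N$-element set in uniformly random order. Let $J$ be a fixed subset of size $t\ge1$. The probability that the first $t$ entries exist and form $J$ is at most $p^t$. Conditioned on $R\ne\emptyset$, it is at most $\theta^t/(N\theta)$.*

*Proof.* The first bound holds because the event requires $J\subseteq R$.

For the second, let $b_i=\Pr[|R|=i]$. The ratios $b_{i+1}/b_i=\theta(N-i)/(i+1)$ decrease, so $b_{t+i}/b_t\le b_{1+i}/b_1$ for all $i\ge0$. Summing over $i$ gives
$$\Pr\big[|R|\ge t\;\big|\;R\ne\emptyset\big]\le\frac{b_t}{b_1}=\binom Nt\frac{\theta^t}{N\theta}.$$
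By symmetry, all $\binom Nt$ choices of $J$ are equally likely. ∎

The second bound also holds without conditioning, and both bounds hold for the last $t$ entries.

*Proof of the lower bounds in Theorem 6.1, cases 1 and 2.* For each node, fix a set of exactly $\Delta$ nodes that contains its observers. Let $U$ and $W$ be the sets fixed for $u$ and $w$. Every set disjoint from $U$ is $u$-neutral, and these sets have total weight $q^\Delta$. In case 2, let $\pi_u$ be the restriction of $\mu$ to them. In case 1, multiply this restriction by $q^\Delta$.

Our paths never change the coordinates outside $V=U\cup W$. It suffices to build the flow on the subsets of $V$, with weights $p^{|S|}q^{|V|-|S|}$, and take its product with the $p$-random distribution on the other coordinates.

Let $I=U\cap W$, $G=W\setminus U$, $H=U\setminus W$ and $j=|G|=|H|$. We may assume $j\ge1$. The sources of the flow are the subsets of $G$, and its sinks are the subsets of $H$. We use two routes from a source $G'$ to a sink $H'$:

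- the *high route* adds the elements of $H'$ and then deletes those of $G'$;
- the *low route* deletes the elements of $G'$ and then adds those of $H'$.

Each group of additions or deletions is done in uniformly random order.

*Case 1.* Send total mass $q^{2\Delta}$ along the low route between independent $p$-random subsets $G'\subseteq G$ and $H'\subseteq H$. A given set $S$ is visited with probability at most $p^{|S|}$. Since $|V|\le2\Delta$, its load is at most $q^{2\Delta}p^{|S|}\le p^{|S|}q^{|V|-|S|}$.

*Case 2.* The hypothesis says that $\Delta\theta\ge2$. Divide all weights by $q^{|V|}$, so that $S$ has capacity $\theta^{|S|}$. Each source must emit its full capacity, and each sink must absorb its full capacity. The empty set is both a source and a sink, and its mass stays in place.

The remaining mass is $g=(1+\theta)^j-1$. Distribute it over pairs $(G',H')$ of independent $p$-random subsets, each conditioned to be nonempty. Each nonempty source $G'$ then emits exactly $\theta^{|G'|}$, and likewise for the sinks.

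Call load divided by capacity the *relative load*. We first compute it when all the mass $g$ takes the same route.

- The high route avoids $\emptyset$, and meets sources and sinks only at its ends. Consider $S=G''\cup H''$ with both parts nonempty. The first half of the route visits $S$ only if $G'=G''$ and $H''$ is an initial segment of $H'$. By Lemma B.1, this contributes at most $\theta^{|S|}/(j\theta)$. The second half is symmetric. So the relative load on $S$ is at most $2/(j\theta)$.
- The low route has relative load $g$ on $\emptyset$. By Lemma B.1, it has relative load at most $g/(j\theta)$ on every other set.

If $j\theta\ge1$, the high route has relative load at most $2$ everywhere. If $j\theta<1$, then $g\le e^{j\theta}-1\le2j\theta$, and the low route has this property. Call the route with this property the *cheap route*.

Now send a fraction $j/\Delta$ of each pair's mass along the high route. For each of the $\Delta-j$ nodes $v\in I$, send a fraction $1/\Delta$ as follows: add $v$, follow the cheap route with $v$ present, and delete $v$.

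Sources and sinks have relative load exactly $1$. Any other set disjoint from $I$ has relative load at most $(j/\Delta)\cdot2/(j\theta)=2/(\Delta\theta)$. Adding $v\in I$ multiplies a capacity by $\theta$, so a set containing $v$ also has relative load at most $2/(\Delta\theta)$. As $\Delta\theta\ge2$, the flow is feasible. ∎

### B.4 Sparse Historyless Networks

*Proof of the lower bound in Theorem 6.1, case 3.* Put $m=\Delta+1$. For each node, fix a set of exactly $m$ nodes that contains the node and its observers. Let $U$ and $W$ be the sets fixed for $u$ and $w$. Define
$$X=\big\{S:\ S\cap U=\emptyset\ \text{ or }\ S\cap U=\{u,v\}\text{ for some }v\ne u\big\},$$
and define $Y$ in the same way from $W$ and $w$. By Lemma A.1, the sets in $X$ are $u$-neutral. Let $\pi_u$ be the restriction of $\mu$ to $X$. We have $\mu(X)=\mu(Y)=\lambda_m$. As before, we work on the subsets of $V=U\cup W$, and $\mu$ now denotes the $p$-random distribution there.

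By the max-flow min-cut theorem, the largest mass of a feasible flow on $X$–$Y$ paths equals the least weight of a vertex set that meets all such paths. A feasible flow of mass $\lambda_m$ saturates $X$ and $Y$, so it goes from $\pi_u$ to $\pi_w$. It therefore suffices to show that every vertex set $Z$ with $\mu(Z)<\lambda_m$ misses some $X$–$Y$ path.

For $S\in X$ and a $p$-random $R\subseteq V$, define a walk $\gamma(S,R)$ from $S$ to $R$ in two phases.

1. Add the elements of $(R\cap U)\setminus S$ in uniformly random order.
2. Go through the at most $m+2$ nodes of $(S\cap U)\cup(V\setminus U)$ in increasing order, making each agree with $R$.

**Claim B.2.** *If $m$ is large enough in terms of $p$, then:*

*(a) For each $S\in X$, the walk $\gamma(S,R)$ visits $X\setminus\{S\}$ with probability at most $1/4$.*

*(b) For each $S'\notin X$,*
$$\sum_{S\in X}\mu(S)\Pr[\gamma(S,R)\text{ visits }S']\le\mu(S')/4.$$

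*Proof of the claim.* Write $C=S\cap U$, so $|C|\in\{0,2\}$.

For (a), the first phase can reach $X\setminus\{S\}$ only if $C=\emptyset$ and $u$ is one of the first two elements added. By symmetry, this has probability at most $2/m$. Throughout the second phase, the walk agrees with $R$ on $U\setminus C$. It can then lie in $X$ only if $R$ contains at most two elements of $U\setminus C$, a set of size at least $m-2$. Both probabilities tend to $0$ as $m\to\infty$.

For (b), let $h=|S'\cap U|\ge1$. The first phase can visit $S'$ only if $S\setminus U=S'\setminus U$ and $C\subsetneq S'\cap U$. At most $h$ sets $S\in X$ satisfy this. For each of them, put $t=h-|C|\geq 1$, so that $\mu(S)=\theta^{-t}\mu(S')$. Apply Lemma B.1 on $U\setminus C$, using $t\ge h-2$. The first phase contributes at most
$$\mu(S')\,h\min\Big\{q^{h-2},\frac1{(m-2)\theta}\Big\}\le\mu(S')\,\frac{h\,q^{(h-2)/2}}{\sqrt{(m-2)\theta}}.$$
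The last fraction tends to $0$ as $m\to\infty$, uniformly in $h$.

For the second phase, fix $C$ and let $S\setminus U$ be $p$-random. After any given step of this phase, the position of the walk is $p$-random on $V\setminus C$. It thus equals $S'$ with probability at most $\mu(S')/\min\{p,q\}^2$. Summing over the steps and over $C$, the second phase contributes at most
$$\mu(S')\,\frac{(m+2)\lambda_m}{\min\{p,q\}^2}.$$
This fraction also tends to $0$. All these estimates depend only on $m$ and $p$, which proves the claim. ∎

Choose $\Delta_0(p)$ so that the claim holds whenever $\Delta\ge\Delta_0(p)$. Let $\mu(Z)<\lambda_m$. Since $\mu(X)=\lambda_m$, we have
$$\mu(Z\setminus X)<\mu(X\setminus Z).$$
Draw $S$ from $\mu$ conditioned on $X\setminus Z$, independently of $R$. Apply part (a) to $Z\cap X$ and part (b) to $Z\setminus X$. The walk $\gamma(S,R)$ meets $Z$ with probability at most
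$$\frac14+\frac{\mu(Z\setminus X)}{4\,\mu(X\setminus Z)}<\frac12.$$

The same construction gives a walk from $Y\setminus Z$ to the same set $R$, and it too meets $Z$ with probability less than $1/2$. With positive probability, both walks avoid $Z$. Their union then contains an $X$–$Y$ path that misses $Z$. ∎
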